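# Universal Prediction of Stochastic Sequences: The Price of Not Knowing the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard method of universal prediction assigns probabilities to the next outcome without reference to the loss, and then acts as if they were correct. We determine how much this method can lose, for an arbitrary family of sources, against learners that are designed for the loss.

On countable alphabets it can fail completely. We give a family of Markov chains for which every bounded loss admits expected regret $O(\log T/T)$, while every probability assignment has asymptotic regret at least $2/5$ for some source and loss. On $k$ letters, regret $r$ for each loss separately guarantees regret of order $\sqrt{r\log k}$ for all losses at once, and this is optimal for $e^{-c\sqrt k}\le r\le 1/\log k$. For i.i.d. sources with side information the method is almost lossless: it attains the polynomial rate of the hardest single loss with $n$ observations counted as $n/\log\log(kn)$. A factor of order $\log\log k$ is necessary.

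## 1 Introduction

A learner observes a random sequence one symbol at a time and predicts each symbol before it appears. The law $P$ of the sequence is only known to lie in a family $\mathcal P$. The learner's regret is its average loss minus that of a predictor who knows $P$.

Merhav & Feder (1998) treat this problem in two steps. First, construct a measure $Q$ that approximates every member of $\mathcal P$. Second, make the prediction that would be optimal under $Q$. Only the second step involves the loss, so one $Q$ serves all bounded losses. The bounds of Hutter (2003) and the high-probability bounds of Frey, Manton & Zhu (2026) concern this method.

Frey et al. support its generality by showing that, for two particular losses, every policy is optimal under some $Q$ (their Remark 1). That $Q$ is built from a policy for the given loss. It leaves open whether the two-step method itself is complete: *if a family can be predicted under each bounded loss, can it be predicted under all of them by one probability assignment, and at what cost?*

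Our contributions are as follows.

- On countable alphabets the answer is no, even for a family of Markov chains indexed by a single real parameter (Theorem 2).
- On $k$ letters the answer is yes, and we find the worst-case cost up to absolute constants (Theorem 3). The square root that Pinsker's inequality introduces into the classical analysis is unavoidable for every loss-independent method.
- For every i.i.d. family, estimating the whole conditional distribution is at most doubly logarithmically harder than the hardest single decision problem (Theorem 4). This factor is necessary (Theorem 5).

Section 2 discusses earlier work. Sections 3 and 4 describe and formalize the problems. Sections 5 and 6 state the results, and Section 7 lists limitations. All proofs are in the appendices.

## 2 Related works

**Universal probability assignment.** Merhav & Feder (1998), Hutter (2003) and Frey et al. (2026) bound regret by the distance between $P$ and $Q$. Ryabko (2009, 2016) studies arbitrary families and shows that Bayes mixtures are asymptotically as good as other probability assignments. We instead compare probability assignments with learners that need not produce probabilities.

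**Omniprediction.** One forecast that serves many losses is also the goal of omniprediction (Gopalan et al., 2022) and U-calibration (Kleinberg et al., 2023). There the data are unrestricted, and the comparator comes from a class of experts.

For binary outcomes, broad classes of losses cost little more than one loss (Okoroafor et al., 2025). For more outcomes, Hu et al. (2026) give upper bounds, and Rivkin et al. (2026) show that omniprediction is strictly harder than loss minimization. Liu et al. (2026) prove that the class of all bounded proper losses forces nonvanishing regret against two experts on individual binary sequences. Like our Theorem 2, their proof uses a loss that encodes a path in a binary tree.

These lower bounds do not decide the stochastic problem, where the loss is fixed before the outcomes are drawn and the comparator knows their law. For example, Theorem 3(i) rules out a comparable failure on every finite alphabet.

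**Classification and estimation.** Classification can be easier than estimating conditional probabilities (Devroye et al., 1996, Section 6.7). Yang (1999) shows that the minimax rates agree for many rich nonparametric classes. Langford & Zadrozny (2005) estimate probabilities by calling a classifier at many thresholds, and Gutmann & Hyvärinen (2010) estimate densities by discriminating against a reference measure. Theorem 4 combines these two ideas with searching in the presence of lies (Rivest et al., 1980). It needs no structural assumption on the family.

## 3 The loss-aware and the loss-independent prediction problems

Write $\Delta_T$ for the average regret after $T$ rounds under a loss with values in $[0,1]$. The two-step method has the following guarantee.

**Theorem 1** (Merhav & Feder, 1998; Frey et al., 2026). *For every $P$ and every loss, predicting optimally under $Q$ gives $\mathbb E\Delta_T\le\sqrt{2D(P\|Q)/T}$. With probability at least $1-\delta$,*
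$$\Delta_T\le 2\sqrt{\frac{D(P\|Q)}{T\delta}}+\sqrt{\frac{8\log(2/\delta)}{T}}.$$

Here $Q$ is chosen first, and the guarantee covers every pair of a source and a loss. We call this the *loss-independent* problem. In the *loss-aware* problem the loss is announced first, and the learner must then handle every source in $\mathcal P$.

Some losses are trivially easy, so we compare the loss-independent problem with the *hardest* loss-aware problem for the same family. The two then involve the same sources and the same losses. They differ only in whether the learner is told the loss.

## 4 Notations and technical statement of the problems

Let $\mathcal Z$ be a countable alphabet and $\mathcal X$ a countable set of side information. A source is a law $P$ of a process $(X_t,Z_t)_{t\ge1}$. If $\mathcal X$ is a single point, there is no side information, as in Frey et al. Let $p_t$ be the conditional law of $Z_t$ given $X_t$ and all earlier pairs. We write $[n]=\{1,\dots,n\}$ and $\|p-q\|_{\rm TV}=\frac12\sum_z|p(z)-q(z)|$.

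A *loss* is a function $\ell:\mathcal B\times\mathcal X\times\mathcal Z\to[0,1]$ that is continuous in its first argument. The compact metric space $\mathcal B$ is part of the loss. Put $\ell(b,x,p)=\sum_zp(z)\ell(b,x,z)$. A minimizer over $b$ is a *best response* to $p$. Our results hold however ties are broken. For predictions $B_t$ and best responses $B_t^*$ to $p_t$, let
$$\Delta_T=\frac1T\sum_{t=1}^T\big(\ell(B_t,X_t,Z_t)-\ell(B_t^*,X_t,Z_t)\big).$$

**Problem 1** (Loss-aware prediction). A *learner* knows $\mathcal P$ and $\ell$. It chooses $B_t$ from the past and $X_t$, possibly at random. The value is
$$R_T=\sup_\ell\ \inf_{\text{learner}}\ \sup_{P\in\mathcal P}\mathbb E\Delta_T .$$

**Problem 2** (Loss-independent prediction). A *forecaster* knows only $\mathcal P$. It chooses a distribution $q_t$ on $\mathcal Z$ from the past and $X_t$, possibly at random, and $B_t$ is a best response to $q_t$. The value is
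$$U_T=\inf_{\text{forecaster}}\ \sup_\ell\ \sup_{P\in\mathcal P}\mathbb E\Delta_T .$$

Every measure $Q$ defines a forecaster. Let $V_T$ be the minimax value of $\frac1T\sum_t\mathbb E\|p_t-q_t\|_{\rm TV}$. A best response to $q$ has regret at most $2\|p-q\|_{\rm TV}$ under $p$, so
$$R_T\le U_T\le 2V_T. \tag{1}$$
The letters $c,C,k_0$ denote positive absolute constants.

## 5 Results for general sources

**Theorem 2.** *There is a family $(P_\theta)_{\theta\in\{0,1\}^{\mathbb N}}$ of time-homogeneous Markov chains on a countable alphabet, without side information, with the following properties.*

*(i) For every loss there is a deterministic learner such that, for all $\theta$, $T$ and $\delta$,*
$$\mathbb E\Delta_T\le\frac{3+4\log_2T}{T},\qquad P_\theta\left(\Delta_T>\frac{3+4\log_2T}{T}+2\sqrt{\frac{\log(2/\delta)}{T}}\right)\le\delta .$$

*(ii) For every forecaster there are a parameter $\theta$ and a loss such that $\liminf_T\Delta_T\ge2/5$ holds $P_\theta$-almost surely. Moreover, $U_T\ge1/5$ for all $T$.*

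In the construction, each outcome is a long bit string. Its beginning is known in advance and its end is noise. The unknown parameter acts only at the boundary between the two parts. A bounded loss can be sensitive to only a few boundary positions, and a learner who knows these positions can protect itself. A forecaster has to protect all of them.

On a finite alphabet, a complete failure is impossible. The next theorem gives the cost.

**Theorem 3.** *Let $|\mathcal Z|=k$.*

*(i) Every family satisfies $U_T\le\sqrt{8R_T\log(2k)}$ for all $T$.*

*(ii) For all $k\ge k_0$ and $r\in[e^{-c\sqrt k},1]$, there are a horizon $T$ and a finite family without side information such that*
$$R_T\le r\qquad\text{and}\qquad U_T\ge c\min\{1,\sqrt{r\log k}\}.$$

Part (i) is the classical Pinsker argument, applied to a bounded version of the logarithmic loss. Part (ii) shows that no loss-independent method improves on it in general. Both the square root and the factor $\log k$ are needed, and the square root already appears on alphabets of size $O(\log^2(1/r))$.

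## 6 Results for memoryless sources

Now let the pairs $(X_t,Z_t)$ be i.i.d. under each source. Define $r_n,u_n,v_n$ like $R_T,U_T,V_T$, but count only round $n+1$. Thus $r_n$ is the minimax excess risk of the hardest decision problem after $n$ observations. Likewise, $v_n$ is the minimax risk of conditional density estimation in total variation. As in (1), $r_n\le u_n\le2v_n$.

**Theorem 4.** *Let $\mathcal P$ be any i.i.d. family with $|\mathcal Z|=k\ge2$ and $\mathcal X$ finite, of any size.*

*(i) If $r_n\le(A/n)^\alpha$ for all $n\ge1$, where $A\ge1$ and $0<\alpha\le1$, then for all $n\ge 1$*
$$u_n\le2v_n\le C\left(\frac{A\log\log(8kn)}{n}\right)^\alpha .$$

*(ii) If $r_n\le\varepsilon\le1/2$ for one $n\ge1$, then $v_{n'}\le C\varepsilon$ for all $n'\ge Cn\log(1/\varepsilon)\log\log(8k/\varepsilon)$.*

The proof uses one loss to ask, for all $(x,z)$ at once, whether $p(z|x)$ exceeds a threshold. Small excess risk means that the wrong answers have small total weight. The current estimation error at $(x,z)$ has only logarithmically many relevant scales. A binary search that tolerates lies finds the scale with doubly logarithmically many questions.

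The doubly logarithmic factor cannot be avoided by a different estimator.

**Theorem 5.** *For all $k\ge4$ and $A\ge2$ there is a finite i.i.d. family with $|\mathcal Z|=k$ and finite $\mathcal X$ such that*
$$r_n\le7e^{-n/(2A)}\ \text{ for all }n,\qquad u_n\ge\tfrac1{80}\ \text{ whenever }n+1\le\tfrac A2\lfloor\log_2\log_2k\rfloor .$$
*With countable $\mathcal X$ and $\mathcal Z$, there is an i.i.d. family with $r_n\le7e^{-n/4}$ and $u_n\ge1/80$ for all $n$.*

The first family satisfies the hypothesis of Theorem 4(i) for every $\alpha$, with $14A$ in place of $A$. Hence the factor in that theorem has optimal order in the range $n\le k$.

These results transfer to average regret. Using the rule of a uniformly chosen round shows that $r_{T-1}\le R_T$, and clearly $R_T\le\frac1T\sum_{n<T}r_n$. The same inequalities hold for $u$ and $U$. Table 1 summarizes the consequences.

| Sources | Loss-aware regret | Guaranteed loss-independent regret | Lower bound |
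|---|---|---|---|
| Countable alphabet | $O(\log T/T)$ | need not vanish | Theorem 2 |
| $k$ letters | $r$ | $O(\sqrt{r\log k})$ | Theorem 3(ii) |
| $k$ letters, i.i.d. | $(A/T)^\alpha$, $\alpha<1$ | $O_\alpha\big((A\log\log(8kT)/T)^\alpha\big)$ | Theorem 5 |

*Table 1: The price of not knowing the loss.*

## 7 Limitations and future research directions

The lower bounds use specially constructed families and losses with large prediction domains. They limit general theorems about the two-step method, and they do not assert that it fails on standard parametric models. Theorem 4 is not a computationally efficient procedure.

Two cases remain open. First, Theorem 3(ii) does not cover a fixed alphabet with $r\to0$. Second, Theorem 5 uses side information whose law depends on the source. Theorem 4 also holds without side information, but we do not know whether its doubly logarithmic factor is then necessary.

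## Appendix A: Two lemmas

For a bit string $v$ with $|v|\le N$, let $\mu_v$ be the uniform distribution on the strings in $\{0,1\}^N$ that extend $v$. These measures form the dyadic martingale, the classical obstruction to uniform convexity of $L^1$ (see Pisier, 1975).

**Lemma 1.** *Fix a loss on outcomes in $\{0,1\}^N$, and put*
$$F(d)=2^{-d}\sum_{|v|=d}\min_b\ell(b,\mu_v).$$
*Let $v$ be a uniform string of length $d'\ge d$, with prefix $v'$ of length $d$. A best response to $\mu_{v'}$ has expected regret $F(d)-F(d')$ under $\mu_v$. In particular, $F$ is nonincreasing with values in $[0,1]$.*

*Proof.* We have $\mathbb E[\mu_v\mid v']=\mu_{v'}$, and $\ell(b,p)$ is linear in $p$. So the expected loss is $F(d)$, while the optimal expected loss is $F(d')$. ∎

The lemma also applies if the outcome has an additional independent component with a known law: average the loss over that component.

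The second lemma is a weighted form of the halving argument (see Littlestone, 1988).

**Lemma 2.** *Let some finite binary strings be marked and carry positive weights with sum at most $W$. Suppose the bits of a sequence are revealed in order. There is a rule for guessing the next bit that, for each $w\le W$, errs at most $1+\log_2(W/w)$ times at marked prefixes of weight at least $w$.*

*Proof.* Guess the bit whose subtree has the larger marked weight. The weight in the subtree of the current prefix never increases, and each error at least halves it. Just before each of the counted errors it is at least $w$. ∎

## Appendix B: Proof of Theorem 2

**Choice of the sources.** For $\sigma\in\{0,1\}^{t-1}$ let $a(\sigma)=\sum_{s<t}\sigma_s2^{t-s}$. These are the distinct even numbers $0,2,\dots,2^t-2$. Put
$$d_t=a(\theta_{<t})+1+\theta_t .$$
Let $Y_1=00$. For $t\ge2$, let $Y_t\in\{0,1\}^{2^t}$ be independent uniform strings. The string $W_t\in\{0,1\}^{2^t}$ copies the first $d_t-1$ bits of $Y_t$, flips bit $d_t$, and continues with fresh fair bits. The outcome is $Z_t=(W_t,Y_{t+1})$.

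The outcome determines $t$, so this is a time-homogeneous Markov chain. Comparing $W_t$ with $Y_t$ reveals $d_t$. Hence $\theta_{<t}$ and $Y_t$ are known before round $t$.

**The loss-aware learner.** Fix a loss. Let $F_t$ be the function of Lemma 1 for $W_t$, with $Y_{t+1}$ averaged out. For $t\ge2$ and $|\sigma|=t-1$ put
$$g(\sigma)=F_t(a(\sigma))-F_t(a(\sigma)+2).$$
These numbers are nonnegative and sum to at most $1$ for each $t$. Mark $\sigma$ if $g(\sigma)>t^{-2}$, and give it weight $t^{-4}$. Fewer than $t^2$ strings of length $t-1$ are marked, so the total weight is at most $\sum_{t\ge2}t^{-2}<1$.

Let $\sigma=\theta_{<t}$. The learner distinguishes two cases.

- If $\sigma$ is unmarked, it best responds to $\mu_{v'}$, where $v'$ consists of the first $a(\sigma)$ bits of $Y_t$. The true law of $W_t$ is $\mu_v$, where $v$ is uniform of length $d_t\le a(\sigma)+2$ and extends $v'$. By Lemma 1, the expected regret is at most $g(\sigma)\le t^{-2}$.
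- If $\sigma$ is marked, it guesses $\theta_t$ by Lemma 2 and best responds to the resulting law. A correct guess gives expected regret zero. At most $1+4\log_2T$ guesses up to time $T$ are wrong.

Round 1 costs at most $1$. Summing gives $T\,\mathbb E\Delta_T\le3+4\log_2T$.

For fixed $\theta$, the type of each round and the correctness of each guess are deterministic. The string $Y_t$ is independent of $Z_1,\dots,Z_{t-2}$, so the bounds for round $t$ also hold conditionally on these outcomes. Apply the Azuma–Hoeffding inequality separately to the $T_1$ odd and $T_2$ even rounds. With probability at least $1-\delta$, the total deviation is at most
$$\big(\sqrt{T_1}+\sqrt{T_2}\big)\sqrt{2\log(2/\delta)}\le2\sqrt{T\log(2/\delta)} .$$
This proves (i).

**The lower bound.** For an outcome $z=(w,y)$ with $|w|=2^t$, let $s_\theta(z)\in\{\pm1\}$ encode bit $a(\theta_{<t})+1$ of $w$. On $\mathcal B=[-1,1]^{\mathbb N}$ define
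$$\ell_\theta(b,z)=\tfrac25\big(1-b_ts_\theta(z)\big)+\tfrac15\sum_{i\ge1}2^{-i}b_i^2 .$$
Under $P_\theta$, the sign $S_t=s_\theta(Z_t)$ is determined by the past. The optimal prediction therefore loses at most $2^{-t}/5$ in round $t$.

Under any forecast, the expected loss is a sum of strictly convex functions of the separate coordinates of $b$. So the best response to $q_t$ is unique. Its $t$-th coordinate $\beta_t$ depends only on $q_t$ and $\theta_{<t}$.

Now let $\theta$ consist of independent fair bits. The bit encoded by $S_t$ is flipped relative to $Y_t$ exactly when $\theta_t=0$. Thus $S_t$ is a fair sign, independent of the past and of the forecaster's randomness. The products $\beta_tS_t$ are bounded martingale differences, and
$$\Delta_T\ge\frac25-\frac2{5T}\sum_{t\le T}\beta_tS_t-\frac1{5T}.$$
Taking expectations gives $U_T\ge1/5$. The strong law for martingales and Fubini's theorem give the almost sure claim for almost every $\theta$. ∎

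## Appendix C: Proof of Theorem 3

**Upper bound.** For a distribution $q$, put $\tilde q(z)=\frac12q(z)+\frac1{2k}$. Take the simplex as prediction domain, with the loss
$$\ell(q,x,z)=-\frac{1}{2\log(2k)}\Big(\log\tilde q(z)+\frac1k\sum_{z'}\log\tilde q(z')\Big)\in[0,1].$$
Its regret under $p$ is $D(\tilde p\|\tilde q)/\log(2k)$. By Pinsker's inequality this is at least $\|p-q\|_{\rm TV}^2/(2\log(2k))$. Use a nearly optimal learner for this loss as a forecaster. Jensen's inequality gives $V_T\le\sqrt{2R_T\log(2k)}$, and (1) proves (i).

**Choice of parameters.** Let $N=\lfloor\frac12\log_2k\rfloor$ and $h=\lfloor\sqrt k/16\rfloor$. An outcome consists of a *tag* in $[h]\times[16]$ and a *string* in $\{0,1\}^N$. Any remaining letters never occur, and our losses treat them as copies of one fixed outcome.

For an integer $1\le L\le e^{c_1\sqrt k}$, put $\varepsilon=1/(8L)$ and $n=L^2N^2$. Let $m=2^{Ns}$, where $s$ is the least integer with $m\ge nLN$. Then
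$$s\le4+3\log_2L\le7L^2,\qquad nm\le2^N(LN)^5\le e^{h/256},$$
provided that $c_1$ is small and $k_0$ is large.

By Hoeffding's inequality, two random words in $[16]^h$ agree in more than $h/8$ places with probability at most $e^{-h/128}$. A union bound gives $nm$ words that pairwise agree in at most $h/8$ places. Their graphs are sets of tags $S_{ij}$, for $i\in[n]$ and $j\in[m]$. Each has size $h$, and any two share at most $h/8$ elements.

A *location* is a pair $(v,y)$ with $|v|<N$ and $y\in\{\frac14+\varepsilon,\frac14+2\varepsilon,\dots,\frac34-\varepsilon\}$. This grid has $4L-1\ge3L$ points. A *random location* has a uniform length $|v|$, uniform bits, and an independent uniform $y$. For $y\in[0,1]$, write $\mu_{v,y}=(1-y)\mu_{v0}+y\mu_{v1}$.

**Choice of the sources.** A *table* assigns a location to each pair $(\sigma,j)$, where $\sigma$ is a sign string of length less than $n$ and $j\in[m]$. We fix the table below.

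For $\theta\in\{\pm1\}^n$, the source $P_\theta$ runs through $n$ blocks. Block $i$ has three parts.

1. There are $s$ independent uniform outcomes. Their strings spell a uniform index $j\in[m]$. Let $(v,y)$ be the table entry for $(\theta_{<i},j)$.
2. There are $L^2$ rounds with independent strings of law $\mu_{v,y+\theta_i\varepsilon}$.
3. There is one round with a string of law $\mu_{v1}$ if $\theta_i=1$, and of law $\mu_{v0}$ otherwise. It reveals $\theta_i$.

In parts 2 and 3, the tags are independent and uniform on $S_{ij}$. The horizon $T=n(s+L^2+1)$ lies between $nL^2$ and $9nL^2$.

**Regret of cautious play.** Fix a loss and $(i,j,v)$. Let $f(y)$ be the optimal expected loss when the tag is uniform on $S_{ij}$ and the string has law $\mu_{v,y}$. This function is concave and $1$-Lipschitz on $[0,1]$.

Part 1 can be played without regret. *Cautious play* best responds to the parameter $y$ in part 2 and to the parameter $\frac12$ in part 3. In one round, its regrets under the two values of $\theta_i$ add up to, respectively,
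$$g=2f(y)-f(y-\varepsilon)-f(y+\varepsilon)\le2\varepsilon,\qquad G=2f(\tfrac12)-f(0)-f(1)\le1 .$$
So the block costs at most $\gamma(i,j,v,y)=L^2g+G$.

We bound the mean of $\gamma$ at a random location. Subtracting an affine function changes neither $g$ nor $G$, so assume $f(0)=f(1)=0$. The sum of $g$ over the grid telescopes to
$$\big[f(\tfrac14+\varepsilon)-f(\tfrac14)\big]+\big[f(\tfrac34-\varepsilon)-f(\tfrac34)\big].$$
By concavity, the first bracket is at most $4\varepsilon f(\frac14)\le6\varepsilon f(\frac12)=3\varepsilon G$. The second obeys the same bound. Hence the mean of $L^2g$ over $y$ is at most $G/4$. By Lemma 1, the mean of $G$ over $v$ is at most $2/N$.

Round $\gamma$ up to a multiple of $1/N$, and call the result $\bar\gamma$. Then $0\le\bar\gamma\le2L$, and for each $(i,j)$ its mean at a random location is at most $4/N$. There are at most
$$\Phi=(2LN+1)^{4Lnm2^N}$$
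functions with these properties.

**Choice of the table.** Fill the table with independent random locations, and fix one such function $\bar\gamma$. Mark a string $\sigma$ of length $i-1$ if
$$\frac1m\sum_{j=1}^m\bar\gamma\big(i,j,\mathrm{table}(\sigma,j)\big)>\frac{12}N .$$
After division by $2L$, the summands are independent, lie in $[0,1]$, and have total mean at most $\lambda=2m/(LN)\ge2n$. Marking means that their sum exceeds $3\lambda$. By Chernoff's bound, this has probability at most $e^{(e-1)\lambda-3\lambda}\le e^{-2n}$.

Different strings are marked independently. So at least $K$ strings are marked with probability at most $(2^ne^{-2n})^K\le e^{-K}$. Take $K=\lceil\log\Phi\rceil+1$. A union bound over $\bar\gamma$ gives one table for which every loss marks fewer than $K$ strings. Fix this table, and note that $\log_2K=O(N+\log L)$.

**The loss-aware learner.** The learner plays cautiously when $\theta_{<i}$ is unmarked. Since $j$ is uniform, such a block has expected regret at most $12/N$.

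At a marked prefix, it guesses $\theta_i$ by Lemma 2 with unit weights, and it best responds to its guess. A correct guess costs nothing, and a wrong one costs at most $4\varepsilon L^2+1\le2L$. The total expected regret is at most
$$12n/N+2L(1+\log_2K)=O(n/N).$$
Therefore
$$R_T\le C_1/(L^2N). \tag{2}$$

**The lower bound.** For $a=(i,j)$, let $(v,y)$ be the table entry for $(\theta_{<i},j)$. Let $w_a(z)$ equal $1-y$ if the string of $z$ extends $v1$, equal $-y$ if it extends $v0$, and equal $0$ otherwise. For predictions $(a,b)$ with $b\in[-1,1]$, define
$$\ell_\theta((a,b),z)=\tfrac12\mathbf 1\{\mathrm{tag}(z)\notin S_a\}+\tfrac18\big(1-b\,w_a(z)\big)+\tfrac{\varepsilon}{32}b^2 .$$

Consider a round in part 2 of a block with index $a=(i,j)$. The mean of $w_a$ is $\theta_i\varepsilon$. A prediction with another index has expected loss at least $7/16$, which is worse than every prediction with index $a$.

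If a best response to $q_t$ has index $a$, its second entry is the unique minimizer $\beta$ of
$$-b\,\mathbb E_{q_t}[w_a]/8+\varepsilon b^2/32 .$$
This number depends only on $q_t$, $\theta_{<i}$ and $j$. Comparing with the prediction $(a,\theta_i)$, we see that whichever index is chosen, the conditional expected regret is at least
$$\tfrac\varepsilon8(1-\beta\theta_i)-\tfrac\varepsilon{32}.$$

Let $\theta$ be uniform. The laws of the history under $\theta_i=\pm1$ differ only in fewer than $L^2$ Bernoulli observations. Each contributes a divergence of at most $(2\varepsilon)^2/(3/16)=1/(3L^2)$. Pinsker's inequality gives $\mathbb E[\beta\theta_i]\le\sqrt{1/6}<\frac12$.

Each such round thus has expected regret at least $\varepsilon/32$. These rounds make up at least $1/9$ of the horizon, and all other rounds have nonnegative expected regret. Hence
$$U_T\ge1/(2304L). \tag{3}$$

Finally, take $L=\lceil\sqrt{C_1/(rN)}\rceil$. This is admissible when $r\ge e^{-c_1\sqrt k}$ and $k\ge k_0$. Then (2) and (3) prove (ii). ∎

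## Appendix D: Proof of Theorem 4

An unknown number $y\in[-1,1]$ is to be found by questions of the form "is $y>g$?". A wrong answer *costs* $|y-g|$, and a correct answer costs nothing.

**Lemma 3.** *Let $\eta\in(0,1]$, $K=\lceil8\log(1+1/\eta)\rceil$ and $m=10\lceil\log_2(2K+1)\rceil$. There is a deterministic strategy with $2m$ questions whose output $\hat y$ satisfies*
$$|\hat y-y|\le\frac{|y|+\eta}4+\frac{170\,\Gamma}m,$$
*where $\Gamma$ is the total cost of the answers.*

*Proof.* Let $\psi(t)=\operatorname{sign}(t)\,\eta(e^{|t|}-1)$ and $g_i=\psi(i/8)$ for $i\in\mathbb Z$. The derivative is $\psi'=\eta+|\psi|$, and its logarithm is $1$-Lipschitz. So for $|t-t'|=s$,
$$(1-e^{-s})(\eta+|\psi(t)|)\le|\psi(t)-\psi(t')|\le(e^s-1)(\eta+|\psi(t)|). \tag{4}$$
Let $I=\{-K,\dots,K\}$, and let $i^*\in I$ be an integer nearest to $8\psi^{-1}(y)$. Applying (4) with $s\ge1/16$ and with $s\le3/16$ gives
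$$|g_i-y|\ge\frac{\eta+\max\{|y|,|g_i|\}}{17}\quad(i\ne i^*),\qquad |g_i-y|\le\frac{\eta+|y|}4\quad(|i-i^*|\le1). \tag{5}$$

Give each element of $I$ weight $1$, and repeat the following step $m$ times. Choose a weighted median $j$, and ask whether $y>g_{j-1}$ and whether $y>g_{j+1}$.

- If the first answer is no, halve the weights of all $i\ge j$.
- Otherwise, if the second answer is yes, halve the weights of all $i\le j$.
- Otherwise, record a vote for $j$.

If there are fewer than $m/2$ votes, output $0$. Otherwise output $g_{\hat\jmath}$, where $\hat\jmath$ is a median vote.

*Few votes.* More than $m/2$ steps each multiply the total weight by at most $3/4$. So the weight of $i^*$ is halved at least $\frac m2\log_2\frac43-\log_2|I|\ge m/10$ times. Each time, an answer at a threshold other than $g_{i^*}$ was wrong. By (5), $\Gamma\ge m|y|/170$, as required.

*Many votes.* If $|\hat\jmath-i^*|\le1$, the claim follows from (5). Suppose that $\hat\jmath\ge i^*+2$; the other side is symmetric. At least $m/4$ votes go to indices $j\ge\hat\jmath$. Each contains a wrong answer at $g_{j-1}$, which costs at least $g_{\hat\jmath-1}-y$. By (4) and (5),
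$$g_{\hat\jmath}-g_{\hat\jmath-1}\le17(e^{1/8}-1)(g_{\hat\jmath-1}-y)\le3(g_{\hat\jmath-1}-y).$$
Hence $g_{\hat\jmath}-y\le4(g_{\hat\jmath-1}-y)\le16\Gamma/m$. ∎

**One loss answers a question at every $(x,z)$.** Given thresholds $\tau(x,z)\ge0$, let predictions be sets $S\subseteq\mathcal Z$. Write $\tau(x,S)=\sum_{z\in S}\tau(x,z)$, and define
$$\ell_\tau(S,x,z)=\tfrac12\big(\mathbf 1\{z\notin S\}+\min\{1,\tau(x,S)\}\big).$$
A set with $\tau(x,S)>1$ is no better than the empty set, so we replace it by the empty set. The set $S^*=\{z:p(z|x)>\tau(x,z)\}$ satisfies $\tau(x,S^*)\le1$ and is optimal. After the replacement, the regret of $S$ is
$$\tfrac12\sum_{z\in S\triangle S^*}|p(z|x)-\tau(x,z)| .$$

Let $\rho>r_n$. Train a learner for $\ell_\tau$ with regret at most $\rho$ on $n$ fresh observations, and evaluate it at every $x$. Its sets answer all questions "is $p(z|x)>\tau(x,z)$?". The cost, summed over $z$ and averaged over $X$, has expectation at most $2\rho$.

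A question with a negative threshold is answered yes at no cost. We use the threshold $0$ for it in $\ell_\tau$.

**The estimator.** Start from $q_0=0$. In stage $j$, run Lemma 3 in parallel for all $(x,z)$, with $y=p(z|x)-q_{j-1}(z|x)$. Each of the $2m$ rounds of questions uses $n_j$ fresh observations and a learner with regret at most $\rho_j>r_{n_j}$. Let $q_j$ be $q_{j-1}+\hat y$, clipped to $[0,1]$. Only finitely many losses can occur, so there is no issue of measurability.

Put $E_j=\mathbb E\sum_z|q_j(z|X)-p(z|X)|$. Then $E_0=1$, and Lemma 3 gives
$$E_j\le\tfrac14E_{j-1}+\tfrac14k\eta+680\rho_j .$$
After $J$ stages, replace $q_J(\cdot|x)$ by a nearest probability vector in $\ell_1$. This at most doubles the $\ell_1$ error. Thus $2m\sum_jn_j$ observations give expected total variation error at most
$$E_J\le4^{-J}+\frac{k\eta}3+680\sum_{j=1}^J4^{j-J}\rho_j . \tag{6}$$

**Choice of parameters.** For (i), take $\eta=1/(kn)$, so that $m=O(\log\log(8kn))$. The claim is trivial if $n<8m$. Otherwise take
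$$J=\lfloor\log_2(n/(4m))\rfloor,\qquad n_j=2^j,\qquad\rho_j=2(A/2^j)^\alpha .$$
This uses at most $n$ observations. Since $\alpha\le1$, the sum in (6) is at most $4(A/2^J)^\alpha\le4(8Am/n)^\alpha$. The other two terms are each at most $(8Am/n)^\alpha$.

For (ii), take $\eta=\varepsilon/k$, $J=\lceil\log_4(1/\varepsilon)\rceil$, $n_j=n$ and $\rho_j=2\varepsilon$. ∎

## Appendix E: Proof of Theorem 5

**Choice of the sources.** Put
$$M=\lfloor\log_2\log_2k\rfloor,\quad D=2^M,\quad\Xi=M2^{2D+M},\quad K=(2\Xi)^4,\quad\Lambda=16(K2^D)^{\lceil AM\rceil}.$$
The outcomes are the strings in $\{0,1\}^D$, and any remaining letters never occur. The parameter is $\theta\in[\Lambda]^D$.

For $j\in[M]$, a *random segment of level $j$* is a uniform bit string whose length is uniform on $[2^{M-j}]$. One segment of each level gives total length less than $D$. A segment of level $M$ is a single bit.

The side information has two independent parts.

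- The *hint* contains, independently for each $c\in[D]$, a uniformly random function $h_c:[\Lambda]\to[K]$ and the hash value $h_c(\theta_c)$. With probability $1/A$ it also *displays* $\theta_c$.
- The *codebook* $\omega$ contains a uniformly random ordering of $[D]$. Let $C_j$ be the set of the first $2^j$ coordinates in this ordering. The codebook also contains functions $\Gamma_j$ on $[\Lambda]^{C_j}$, for $j\in[M]$. All their values are independent, and those of $\Gamma_j$ are random segments of level $j$.

Given the side information, the outcome has law $\mu_\nu$, where $\nu$ is the concatenation
$$\nu=\nu(\theta,\omega)=\Gamma_1(\theta_{C_1})\cdots\Gamma_M(\theta_{C_M}).$$

**The loss-aware learner.** Fix a loss and $n\ge1$. The parameter set is finite, so by the minimax theorem it suffices to bound the Bayes regret for every prior. Condition on the hint of round $n+1$, and let $\pi$ be the resulting law of $\theta$. From now on, $\omega$ is the codebook of round $n+1$. It is independent of $\theta$ and of the first $n$ observations.

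Let $\lambda=K^{-n/2}$. Call a value of coordinate $c$ *common* if its marginal probability under $\pi$ is at least $\lambda$. Let $\mathcal U$ be the set of coordinates where $\theta_c$ is not common.

Each coordinate has at most $1/\lambda$ common values. The probability that, in some coordinate, a common value other than $\theta_c$ matches all $n$ hash values is therefore at most
$$D\lambda^{-1}K^{-n}\le2^{-n}. \tag{7}$$
Outside this event, the learner identifies $\mathcal U$ and all $\theta_c$ with $c\notin\mathcal U$. If $\mathcal U$ is empty, it knows $\theta$ and has no regret.

Otherwise, let $j$ be the first level at which $C_j$ meets $\mathcal U$. Put $j'=\min\{j+s,M\}$, with an integer $s\ge0$ chosen below. Let $\nu'$ consist of the first $j'$ segments of $\nu$. The learner's *target* is a best response to $\mu_{\nu'}$. It can compute the target if every coordinate in $C_{j'}\cap\mathcal U$ was displayed in the first $n$ hints.

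Fix $\theta$, and let $\tau$ be the first position of an element of $\mathcal U$ in the ordering. Then
$$|C_{j'}|\le2^{s+1}\tau,\qquad\mathbb E\tau=\frac{D+1}{|\mathcal U|+1}\le\frac D{|\mathcal U|}.$$
Given $\tau$, the other elements of $\mathcal U$ occupy uniformly random later positions. Hence
$$\mathbb E|C_{j'}\cap\mathcal U|\le1+|\mathcal U|\,\mathbb E|C_{j'}|/D\le1+2^{s+1}.$$
Displays are independent of $\theta$ and $\omega$. So a needed coordinate is missing with probability at most
$$(1+2^{s+1})e^{-n/A}. \tag{8}$$

**Regret of the target.** Fix the ordering. Give each $\theta$ with $\mathcal U\neq\emptyset$ the *type* $(j,v,g)$. Here $j$ is as above, $v$ is the concatenation of the first $j-1$ segments, and $g$ is the tuple of the remaining segments. There are at most $\Xi$ types. For a fixed codebook, the regret of the target is a function $\rho_\omega(j,v,g)\in[0,1]$ of the type.

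Let $\beta_j$ be the law of independent random segments of levels $j,\dots,M$. We claim that for all $\omega$, $j$ and $v$,
$$\sum_g\beta_j(g)\rho_\omega(j,v,g)\le2^{-s}. \tag{9}$$
The sum is zero if $j'=M$. Otherwise, let $a$ and $a'$ be the total lengths of the segments of levels $j,\dots,j'$ and $j,\dots,M$. Condition on the lengths and apply Lemma 1 to the extensions of $v$. The sum becomes
$$\mathbb E[F(a)-F(a')]=\sum_d\big(F(d)-F(d+1)\big)\,\mathbb P(a\le d<a').$$
Fix all lengths except that of level $j$, which is uniform on $2^{M-j}$ values. At most $a'-a<2^{M-j'}$ of these values satisfy $a\le d<a'$. Each probability is thus at most $2^{-s}$, which proves (9).

Next we compare the actual distribution of types with $\beta_j$, by a second-moment argument as in the leftover hash lemma (Impagliazzo et al., 1989). Let $E_{j,v}$ be the set of parameters whose type begins with $(j,v)$. Condition on $\Gamma_1,\dots,\Gamma_{j-1}$, which determine this set.

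For $\theta\in E_{j,v}$, the remaining tuple has law $\beta_j$. The tuples of $\theta$ and $\theta'$ are independent unless $\theta_{C_j}=\theta'_{C_j}$. For fixed $\theta\in E_{j,v}$, the set of such $\theta'$ has $\pi$-mass less than $\lambda$, because $\theta_{C_j}$ contains a value that is not common. So $\pi\{\text{type}=(j,v,g)\}$ has conditional mean $\pi(E_{j,v})\beta_j(g)$ and conditional variance at most $\lambda$. It follows that
$$\mathbb E\sum_{j,v,g}\big|\pi\{\text{type}=(j,v,g)\}-\pi(E_{j,v})\beta_j(g)\big|\le\Xi\sqrt\lambda\le2^{-n}. \tag{10}$$

Since (9) holds for every codebook, the target has expected regret at most $2^{-s}+2^{-n}$. Adding (7) and (8) gives
$$r_n\le2\cdot2^{-n}+2^{-s}+(1+2^{s+1})e^{-n/A}.$$
Choose $s$ with $2^s\le e^{n/(2A)}<2^{s+1}$. Then $r_n\le7e^{-n/(2A)}$. For $n=0$ this bound is trivial.

**The lower bound.** Let $\theta$ be uniform and $n+1\le AM/2$. A coordinate is displayed in none of the $n+1$ hints with probability
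$$(1-1/A)^{n+1}\ge4^{-(n+1)/A}\ge1/D .$$
So with probability at least $1-1/e$, some coordinate is never displayed. Condition on such a pattern of displays, and let $c$ be the first undisplayed coordinate.

Condition also on all remaining randomness except $\theta_c$ and the function $\Gamma_M$ of round $n+1$. This includes the forecaster's randomness and the fair bits that complete the first $n$ outcomes.

The hash values, the first $n$ outcomes, and the string $\nu$ without its last bit are now a function of $\theta_c$. This function takes at most $(K2^D)^{n+1}\le\Lambda/16$ values, and its level sets partition $[\Lambda]$ into cells. The last bit of $\nu$ is $\Gamma_M(\theta)$, and these bits are fair and independent for distinct values of $\theta_c$. Any guess of the last bit that is based on the cell and on $\Gamma_M$ therefore succeeds with probability at most
$$\frac12+\frac1{2\Lambda}\sum_{\text{cells}}\sqrt{|\text{cell}|}\le\frac12+\frac12\sqrt{\frac1{16}}=\frac58 .$$

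Suppose the forecast $q$ satisfies $\|q-\mu_\nu\|_{\rm TV}<\frac12$. Then it puts more than half of its mass on extensions of $\nu$. Comparing the masses of the two candidates for $\nu$ then gives the last bit. Consequently
$$\mathbb P\big(\|q-\mu_\nu\|_{\rm TV}\ge\tfrac12\big)\ge\tfrac38(1-1/e)>\tfrac15 . \tag{11}$$

To turn this into regret, take predictions $(f,b)\in[0,1]^{\mathcal Z}\times[0,1]$ and
$$\ell_\theta((f,b),x,z)=\tfrac14+\tfrac14b^2-\tfrac12b\big(f(z)-\mathbb E_{\mu_{\nu(\theta,\omega)}}f\big)\in[0,1].$$
Every best response to $q$ has $b=\|q-\mu_\nu\|_{\rm TV}$, and its regret under $\mu_\nu$ is $b^2/4$. By (11), $u_n\ge1/80$.

**Countable alphabets.** Take $A=2$ and the union of these families over all $M$, with $M$ recorded in the side information. A learner reads off $M$, so $r_n\le7e^{-n/4}$. For each $n$, the lower bound above applies to the subfamily with $M=n+1$. ∎
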